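\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}{Model}
\newtheorem{conjecture}{Conjecture}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\op{\mathrm{op}}
\def\sdp{\mathrm{sdp}}
\def\tr{\mathrm{tr}}
\def\lo{\underline{\lambda}}
\def\up{\overline{\lambda}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}

\title{Sample Sizes for Certifying the Restricted Isometry Condition\\ of the Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Madrid Padilla, Yu and Rinaldo analyse the fused lasso under a restricted isometry condition on the unit vectors of $\R^p$ with total variation at most $t$. They establish it for random designs with $n\gtrsim(tp)^{2/3}$ rows and conjecture that their requirement cannot be weakened. Let $m=t\sqrt p\in[1,p]$. We observe that order $m$ rows are necessary and sufficient, and show that certifying the condition has a different threshold. A natural semidefinite relaxation certifies it for well-conditioned Gaussian designs once $n\gtrsim m^{4/3}\wedge p$, and fails for every matrix below a small multiple of this size. For each integer $r\le m$, we give an algorithm with running time $p^{O(r)}$ that certifies such designs, when their covariance is known, once $n\gtrsim(m^4/r)^{1/3}\wedge p$. When $n+r$ is below a small multiple of the same quantity, no polynomial of degree $2r$ separates a standard Gaussian design from a random design that violates the condition. None of these bounds has a logarithmic factor. For standard Gaussian designs, the bipartite planted clique conjecture implies that no polynomial-time algorithm improves the exponent $4/3$. Thus, for constant $t$, the condition holds from $n\asymp p^{1/2}$, while the conjectured order $p^{2/3}$ is exactly what semidefinite certification requires.
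\end{abstract}

\section{INTRODUCTION}

Error bounds in high-dimensional regression usually assume that the design matrix nearly preserves the lengths of structured vectors \citep[e.g.][]{BvdG}. To apply such a bound to a particular data set, one needs to know that the observed design has this property. We study the cost of finding this out in the model
\begin{equation}\label{eq-model}
y=Ax^*+\epsilon,
\end{equation}
where $A\in\R^{n\times p}$ is the design, $\epsilon\in\R^n$ is noise and the coefficient vector $x^*\in\R^p$ has small total variation $\|Dx^*\|_1=\sum_{i<p}|x^*_i-x^*_{i+1}|$.

The standard estimator in this setting is the fused lasso \citep{Tib}. Recovery by total variation minimisation from Gaussian measurements is studied by \citet{CX} and \citet{GMS}, and an $\ell_0$ alternative by \citet{XF}. For general designs, \citet{WMYR} derive denoising and change point localisation bounds from a restricted isometry condition (RIC). As they use it, the RIC asks that $\|Av\|$ be bounded above and away from zero on
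\[
\X(t)=\{v\in\R^p:\ \|v\|=1,\ \|Dv\|_1\le t\}.
\]
Their Proposition~2 proves the RIC for sub-Gaussian designs under a sample size condition that requires $n\gtrsim(tp)^{2/3}$. They conjecture that this condition cannot be improved.

We ask two questions: (i) how many rows are needed for the RIC to hold, and (ii) how many are needed for it to be \emph{certified}, that is, proved by an algorithm whose output is correct for every matrix. The answer to (i) is $t\sqrt p$, and it follows quickly from known tools. Our main results concern (ii).

The closest work is on the restricted isometry property for $k$-sparse vectors. Standard verifiable conditions for sparse recovery require $n\gtrsim k^2\wedge p$ \citep{JN}. Hardness of certification has been derived from planted clique and related hypotheses \citep{KZ,WBP}. \citet{DKWB} describe the trade-off between running time and sparsity up to logarithmic factors, with lower bounds against low-degree polynomials. We know of no earlier result on the certification threshold for $\X(t)$. This set behaves differently from the sparse vectors. For constant $k$, enumerating supports certifies the sparse property in polynomial time. For constant $t$, we find a polynomial gap between (i) and (ii).

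Our contributions are the following, with $m=t\sqrt p\in[1,p]$.
\begin{itemize}
\item Theorem~\ref{thm-sdp} shows that $m^{4/3}\wedge p$ is, up to constants, the sample size for semidefinite certification. The upper bound covers well-conditioned Gaussian designs with unknown covariance. The lower bound is unconditional and covers every matrix. Proposition~\ref{prop-explicit} attains the same order with a deterministic design.
\item Theorem~\ref{thm-alg} certifies well-conditioned Gaussian designs with known covariance in time $p^{O(r)}$ from order $(m^4/r)^{1/3}\wedge p$ rows. As $r$ goes from $1$ to $m$, this decreases to the sample size at which the RIC starts to hold.
\item For standard Gaussian designs and $r$ up to a small multiple of $m$, Theorem~\ref{thm-low} gives a lower bound of the same order against polynomials of degree $2r$. Proposition~\ref{prop-clique} extends the exponent $4/3$ to all polynomial-time algorithms, conditionally on the bipartite planted clique conjecture.
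\end{itemize}

\subsection{Notation and Problem Setup}

We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_{\op}$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the operator, Frobenius, entrywise $\ell_1$ and entrywise maximum norms, and $\langle G,Z\rangle=\tr(G^\top Z)$. The matrix $D\in\R^{(p-1)\times p}$ is given by $(Dv)_i=v_i-v_{i+1}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Running times count real arithmetic operations, with eigenvalue computations and semidefinite programs treated as polynomial-time steps.

Throughout, $m=t\sqrt p\in[1,p]$, $r$ is an integer in $[1,m]$ and
\begin{equation}\label{eq-dr}
d_r=(m^4/r)^{1/3}\wedge p .
\end{equation}
Note that $d_r\ge m$. The RIC concerns the restricted eigenvalues
\[
\lo(A)=\min_{v\in\X(t)}\|Av\|^2\quad\mbox{and}\quad\up(A)=\max_{v\in\X(t)}\|Av\|^2 .
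\]

\begin{model}\label{model}
The rows of $A$ are $n^{-1/2}a_i^\top$, where $a_1,\ldots,a_n$ are independent $\mathcal N(0,\Sigma)$ vectors and the eigenvalues of $\Sigma$ lie in $[l,1]$ for some $l>0$. The design is called standard if $\Sigma=I$.
\end{model}

\section{VALIDITY AND SEMIDEFINITE CERTIFICATION}\label{sec-two}

\subsection{When the Condition Holds}

\begin{proposition}\label{prop-valid}
(i) Let $A$ have rows $n^{-1/2}(\Sigma^{1/2}\xi_i)^\top$, where $\|\Sigma\|_{\op}\le1$ and the $\xi_i$ are independent isotropic vectors with sub-Gaussian norm at most $U$. For any $x>0$, with probability at least $1-2e^{-x^2}$,
\[
\max_{v\in\X(t)}\big|\|Av\|-\|\Sigma^{1/2}v\|\big|\le CU^2(\sqrt m+x)/\sqrt n .
\]
(ii) If $n+1\le m/3$, then $\lo(A)=0$ for every $A\in\R^{n\times p}$.
\end{proposition}

The requirement $(tp)^{2/3}$ can therefore be lowered by the factor $(p/m)^{1/3}$, and no further. This disproves the conjecture of \citet{WMYR} as stated, although it confirms their view that, for fixed $t$, the dimension can grow only polynomially in $n$. We regard Proposition~\ref{prop-valid} as a baseline. \citet{CX} already obtain the sample size $\sqrt{sp}$ for recovering vectors with $s$ jumps, up to a logarithm, from a similar Gaussian width calculation. The underlying scale-by-scale argument goes back to the theory of widths \citep{Kashin}.

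\subsection{A Semidefinite Certificate}

We relax $\X(t)$ in the way that \citet{dAEJL} relax sparse vectors. If $v\in\X(t)$, then $vv^\top$ belongs to
\[
\Z(t)=\{Z\succeq0:\ \tr Z=1,\ \|DZD^\top\|_1\le t^2\}.
\]
Let $\lo_\sdp(A)$ and $\up_\sdp(A)$ be the minimum and maximum of $\langle A^\top A,Z\rangle$ over $\Z(t)$. These are semidefinite programs that do not involve $\Sigma$, and $\lo_\sdp\le\lo\le\up\le\up_\sdp$ for every matrix.

\begin{theorem}\label{thm-sdp}
(i) Under Model~\ref{model} with $n\ge d_1$,
\[
\E\max_{Z\in\Z(t)}|\langle A^\top A-\Sigma,Z\rangle|\le C\sqrt{d_1/n}.
\]
If $n\ge Cd_1/l^2$, then $l/2\le\lo_\sdp(A)\le\up_\sdp(A)\le2$ with probability at least $1-2e^{-cln}$.

(ii) If $n\le d_1/11$, then $\lo_\sdp(A)=0$ for every $A\in\R^{n\times p}$.
\end{theorem}

The exponent $4/3$ has a simple explanation. Divide the coordinates into $N$ equal blocks. A unit vector that is constant on each block and supported on $k$ of them lies in $\X(t)$ if $kN\le cm^2$. At this resolution a spectral bound needs $N$ rows, and a bound on pairwise correlations needs about $k^2\asymp m^4/N^2$ rows. The better of the two is at its worst when $N\asymp m^{4/3}$. For constant $t$, the critical vectors have about $p^{1/3}$ bumps, each of width $p^{1/3}$.

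For constant $t$ the threshold is $p^{2/3}$, which is the order conjectured by \citet{WMYR}. For general $t$ it is $(t^2p)^{2/3}\wedge p$, so the dependence on $t$ differs from theirs.

To avoid a logarithmic loss in (i), we threshold the Gram matrix in a Haar basis. Thresholding has this effect in sparse principal component analysis \citep{DM,dOKNS}. Our Lemma~\ref{lem-gram} treats all resolutions together and allows correlated columns. Part (ii) uses a dimension count in the spirit of \citet{JN}.

The order in Theorem~\ref{thm-sdp}(ii) is also attained without randomness.

\begin{proposition}\label{prop-explicit}
For $\delta\in(0,1)$, one can construct deterministically, in polynomial time, a matrix with at most $(Cm^{4/3}\delta^{-2/3})\wedge p$ rows such that $1-\delta\le\lo_\sdp\le\up_\sdp\le1+\delta$.
\end{proposition}

Theorem~\ref{thm-sdp}(ii) does not rule out smaller matrices whose RIC is proved by other means. For sparse vectors, there are special constructions with fewer than $k^2$ rows \citep{BDFKK,KM}.

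\subsection{Error Bounds for the Fused Lasso}

Let $\hat x$ minimise $\|y-Ax\|$ subject to $\|Dx\|_1\le V$, where $V\ge\|Dx^*\|_1$. The error $v=\hat x-x^*$ satisfies $\|Dv\|_1\le2V$ and $\|Av\|\le2\|\epsilon\|$. Either $\|v\|\le2V/t$ or $v/\|v\|\in\X(t)$. Hence, if $\lo(A)>0$,
\[
\|\hat x-x^*\|^2\le4\max\{V^2/t^2,\ \|\epsilon\|^2/\lo(A)\}.
\]
A certified lower bound on $\lo(A)$ thus gives an error bound for the observed design. Without noise, the relevant quantity and its relaxation are
\begin{align*}
\mathcal E(A)&=\sup\{\|v\|^2:\ Av=0,\ \|Dv\|_1\le1\},\\
\mathcal E_\sdp(A)&=\sup\{\tr Z:\ Z\succeq0,\ AZ=0,\ \|DZD^\top\|_1\le1\}.
\end{align*}
The worst-case squared error of $\hat x$ over $\|Dx^*\|_1\le V$ is at most $4V^2\mathcal E(A)$. No estimator does better than $V^2\mathcal E(A)$, since $Vv$ and $-Vv$ give the same data when $Av=0$.

\begin{corollary}\label{cor-error}
Let $C\le n\le p/2$. For a standard Gaussian design, with probability at least $1-4e^{-cn}$,
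\[
\mathcal E(A)\asymp p\,n^{-2}\quad\mbox{and}\quad\mathcal E_\sdp(A)\asymp p\,n^{-3/2}.
\]
Both lower bounds hold for every $A\in\R^{n\times p}$.
\end{corollary}

In terms of the root mean squared error per coordinate, the noiseless fused lasso achieves $V/n$, while the relaxation certifies only $V/n^{3/4}$.

\section{THE TRADE-OFF BETWEEN SAMPLE SIZE AND COMPUTATION}\label{sec-three}

We now allow other certificates, and ask how much computation is needed between the two thresholds of Section~\ref{sec-two}.

\subsection{A Family of Algorithms}

\begin{theorem}\label{thm-alg}
There is a deterministic algorithm with the following properties. Its input is $t$, $r$, a positive definite $\Sigma\preceq I$ and a matrix $A$ with $n\ge d_r$ rows. In time $(2p+1)^{2r}\,\mathrm{poly}(n,p)$, it returns a number $\hat\delta(A)$ such that, for every $A$,
\[
\max_{v\in\X(t)}|v^\top(A^\top A-\Sigma)v|\le\hat\delta(A).
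\]
Under Model~\ref{model}, $\E\,\hat\delta(A)\le C\sqrt{d_r/n}$.
\end{theorem}

By Markov's inequality, $n\ge Cd_r/l^2$ rows suffice to certify $l/2\le\lo\le\up\le2$ with probability at least $0.99$. Every fixed $r$ gives a polynomial-time algorithm. So, for large $m$, any fixed positive multiple of $m^{4/3}$ rows is enough for certification in polynomial time, including multiples at which the relaxation fails for all matrices.

The algorithm enumerates seeds with at most $r$ non-zero Haar coefficients. Each seed selects a much larger set of coordinates, and the Gram matrix is checked spectrally on the selected sets. Guessing a seed before applying a spectral method is an idea of \citet{AKS}, which \citet{Nov} uses to recover a planted sparse principal component. A certificate must account for every vector in $\X(t)$ and every matrix. Lemma~\ref{lem-list} provides the deterministic inequality that makes this possible. Checking only the submatrices indexed by the seeds, in the manner of \citet{DKWB}, would bring in a logarithmic factor through the union bound over seeds.

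\subsection{Lower Bounds}

Let $Q$ be the law of a standard Gaussian design. Any certificate that succeeds under $Q$ distinguishes $Q$ from every law under which the RIC fails. The next result gives such a law that low-degree polynomials cannot detect.

\begin{theorem}\label{thm-low}
Suppose that $n+r\le d_r/1000$. There is a law $P$ on $\R^{n\times p}$ under which $\lo(A)=0$ almost surely, and such that every polynomial $f$ of degree at most $2r$ in the entries of $A$ satisfies
\[
(\E_Pf-\E_Qf)^2\le\frac{1000(n+r)}{d_r}\,\mathrm{Var}_Q(f).
\]
\end{theorem}

In particular, suppose that $n+r=o(d_r)$ and that $f(A)\le\lo(A)$ for all $A$. Then $\E_Qf$ is at most a vanishing fraction of the standard deviation of $f$. For $r\le m/2000$, Theorem~\ref{thm-low} applies whenever $n\le d_r/2000$, which is the sample size of Theorem~\ref{thm-alg} up to a constant. The proof follows the negatively spiked calculations of \citet{BKW} and \citet{DKWB}, with the spike placed at the critical resolution.

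Theorem~\ref{thm-low} is unconditional, but it concerns polynomials only. For general algorithms we use the following hypothesis \citep[see][]{BB}.

\begin{conjecture}[Bipartite planted clique]\label{conj}
Let $n$ and $N$ be polynomially related, $k_1=o(\sqrt n)$ and $k_2=o(\sqrt N)$. Consider testing a uniform $n\times N$ sign matrix against one in which a uniformly chosen $k_1\times k_2$ submatrix is set to one. No randomised polynomial-time test has error probabilities summing to at most $1/2$ for all large $n$.
\end{conjecture}

\begin{proposition}\label{prop-clique}
Assume Conjecture~\ref{conj} and fix $\eta\in(0,1)$. Let $p$ and $t$ be polynomial-time computable functions of $n$, with $p$ polynomially bounded and $n^{1+\eta}\le d_1$. No randomised polynomial-time algorithm that always outputs an upper bound on $\up(A)$ can have output at most $n^{\eta/8}$ with $Q$-probability at least $2/3$ for all large $n$.
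\end{proposition}

The reduction is of the kind used by \citet{KZ} and \citet{WBP}.

\section{Conclusions}

For well-conditioned Gaussian designs, the RIC holds from order $t\sqrt p$ rows, and its semidefinite relaxation succeeds from order $(t^2p)^{2/3}\wedge p$ rows. No design improves either order. Between the two, running time $p^{O(r)}$ divides the term $(t^2p)^{2/3}$ by $r^{1/3}$, in agreement with a lower bound against polynomials of degree $2r$.

Two questions remain. Our analysis of the certificates uses Gaussian rows, and we do not know whether the same bounds hold without logarithmic factors for all sub-Gaussian designs. Also, Proposition~\ref{prop-clique} treats the upper half of the RIC. For the lower half alone, our evidence of hardness is Theorems~\ref{thm-sdp}(ii) and~\ref{thm-low}, and a reduction from a planted clique hypothesis would be of interest.

\appendix

\section{ADDITIONAL NOTATION}\label{app-notation}

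\paragraph{Block vectors.} For $N\le p$, let the columns of $E_N\in\R^{p\times N}$ be the normalised indicators of $N$ disjoint intervals of length $\lfloor p/N\rfloor\ge p/(2N)$. Then $E_N^\top E_N=I$, and each column of $DE_N$ has $\ell_1$-norm at most $\sqrt{8N/p}$. Therefore
\begin{equation}\label{eq-block}
\|DE_Nu\|_1\le\sqrt{8N/p}\,\|u\|_1\quad\mbox{and}\quad\|DE_NYE_N^\top D^\top\|_1\le(8N/p)\|Y\|_1 .
\end{equation}

\paragraph{Haar coordinates.} Start from the interval $\{1,\ldots,p\}$ at depth $0$. Repeatedly split each interval with at least two points into two intervals whose lengths differ by at most one. To each interval $J$ that is split, attach a unit vector $h_J$ that is supported on $J$, is constant on each half and sums to zero. Together with the constant unit vector, these form an orthonormal basis. At depth $j$, at most $2^j$ intervals are split, and each has length at most $2p2^{-j}$.

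Fix a power of two $d\le p$. The constant vector and the vectors of depth less than $\log_2d$ are called \emph{coarse}, and there are exactly $d$ of them. The others are called \emph{fine}. A fine coordinate $\alpha$ of depth $\log_2d+i-1$ has \emph{level} $i\ge1$ and weight $\omega_\alpha=2^{i/4}$. At most $2^id$ coordinates have level at most $i$. For vectors and square matrices indexed by the fine coordinates, put
\begin{gather*}
\|w\|_\omega=\sum_\alpha\omega_\alpha|w_\alpha|,\qquad \nu(w)=\|w\|+d^{-1/2}\|w\|_\omega,\qquad \mu(H)=\max_{\alpha,\beta}\frac{|H_{\alpha\beta}|}{\omega_\alpha\omega_\beta},\\
\|G\|_\nu=\max_{\nu(u),\nu(v)\le1}|u^\top Gv|,\qquad \|G\|_\sharp=\min_H\big\{\|G-H\|_{\op}+\sqrt d\,\mu(H)\big\}.
\end{gather*}
Both matrix norms are invariant under transposition. The second is a semidefinite program, and $H$ may be taken symmetric if $G$ is. Finally, let $\rho=8m/\sqrt d$.

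\paragraph{Two cited inequalities.} Let $\mathrm w(K)=\E\sup_{v\in K}\langle g,v\rangle$ be the Gaussian width, where $g$ is a standard Gaussian vector. Let $A$ be as in Proposition~\ref{prop-valid}(i), in any dimension, and let $K$ be a symmetric subset of the unit ball. With probability at least $1-2e^{-x^2}$,
\begin{equation}\label{eq-dev}
\sup_{v\in K}\big|\|Av\|-\|\Sigma^{1/2}v\|\big|\le CU^2\{\mathrm w(K)+x\}/\sqrt n .
\end{equation}
This is the deviation inequality of \citet{LMPV} applied to $\Sigma^{1/2}K$, whose width is at most $\mathrm w(K)$ by the Sudakov--Fernique inequality.

Next, let $\Xi\in\{0,1\}^{N\times N}$ be fixed, and let $R(\Xi)$ be the largest Euclidean norm of a row or column of $\Xi$. If $\Omega$ has independent standard Gaussian entries and $\circ$ is the entrywise product, then \citet{BvH} show that
\begin{equation}\label{eq-bvh}
\E\|\Xi\circ\Omega\|_{\op}\lesssim R(\Xi)+\sqrt{\log(2N)} .
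\end{equation}

\section{PROOFS OF THE RESULTS IN SECTION \ref{sec-two}}

\subsection{Proof of Proposition \ref{prop-valid}}

\begin{lemma}\label{lem-haar}
(a) The Haar coefficients of $v$ at depth $j$ are $W_jDv$, where each column of $W_j$ has $\ell_1$-norm at most $\sqrt{p2^{-j}}$.

(b) The fine part $w$ of any $v\in\X(t)$ satisfies $\|w\|_\omega\le\rho$. In Haar coordinates, the fine principal submatrix $Y$ of any $Z\in\Z(t)$ satisfies $\sum_{\alpha,\beta}\omega_\alpha\omega_\beta|Y_{\alpha\beta}|\le\rho^2$.

(c) The set $\{w:\nu(w)\le1\}$ has Gaussian width at most $C\sqrt d$.
\end{lemma}

\begin{proof}
(a) Summation by parts gives $\langle h_J,v\rangle=\sum_kc_k(Dv)_k$, where $c_k=\sum_{i\le k}h_J(i)$. Here $c_k=0$ unless $k,k+1\in J$, and $|c_k|\le\|h_J\|_1/2\le\sqrt{|J|}/2$. The claim follows because the intervals of one depth are disjoint.

(b) Stack the fine matrices $W_j$ into a matrix $W$. By (a), the $\|\cdot\|_\omega$-norm of each column of $W$ is at most
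\[
\sum_{i\ge1}2^{i/4}\sqrt{2^{1-i}p/d}\le8\sqrt{p/d}=\rho/t .
\]
Now use $w=WDv$ and $Y=W(DZD^\top)W^\top$.

(c) We have $\langle g,w\rangle\le\|w\|_\omega+\|w\|\{\sum_\alpha(|g_\alpha|-\omega_\alpha)_+^2\}^{1/2}$. Since $\E(|g_\alpha|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, the width is at most $\sqrt d+\{\sum_{i\ge1}2^id\exp(-2^{i/2}/2)\}^{1/2}\le C\sqrt d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-valid}]
(i) Let $d$ be the largest power of two not exceeding $m$. The fine part of $v\in\X(t)$ has $\nu(w)\le1+8m/d\le17$, and its coarse part lies in the unit ball of $\R^d$. By Lemma~\ref{lem-haar}(c), $\mathrm w(\X(t))\lesssim\sqrt m$. Apply \eqref{eq-dev}.

(ii) Let $N=n+1$, and let $u$ be a unit null vector of $AE_N$. By \eqref{eq-block}, the unit vector $v=E_Nu$ satisfies
\begin{equation}\label{eq-null}
Av=0\quad\mbox{and}\quad\|Dv\|_1\le\sqrt8\,(n+1)/\sqrt p .
\end{equation}
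The last bound is at most $t$ when $n+1\le m/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-sdp}}

Let $S_\tau(x)=\mathrm{sign}(x)(|x|-\tau)_+$ denote soft thresholding, applied entrywise to matrices.

\begin{lemma}\label{lem-threshold}
Let $\sigma,\kappa,\tau\ge1$. Let $M\in\R^{N\times N}$ have centred, jointly Gaussian entries of variance at most $\sigma^2$. Suppose that its covariance, as a vector in $\R^{N^2}$, is at most $\kappa^2I$. Then
\[
\E\|S_{\sigma\tau}(M)\|_{\op}\lesssim\kappa\sqrt N\,e^{-\tau^2/16}+\kappa^2\sqrt{\log(2N)} .
\]
\end{lemma}

\begin{proof}
We use the rotation argument of \citet{Pis}. Let $M'$ be an independent copy of $M$, and put $M_\theta=M\sin\theta+M'\cos\theta$. For each $\theta$, the pair formed by $M_\theta$ and its derivative $\dot M_\theta$ has the law of $(M,M')$. Let $\Xi(M)$ be the indicator matrix of the entries with $|M_{\alpha\beta}|>\sigma\tau$. Then
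\[
S_{\sigma\tau}(M)-S_{\sigma\tau}(M')=\int_0^{\pi/2}\Xi(M_\theta)\circ\dot M_\theta\,\mathrm d\theta .
\]
By symmetry, $\E S_{\sigma\tau}(M')=0$. Let $\Omega$ be a standard Gaussian matrix independent of $M$. Then $\kappa\Omega$ has the law of $M'$ plus an independent centred Gaussian matrix. Two applications of Jensen's inequality, followed by \eqref{eq-bvh}, give
\[
\E\|S_{\sigma\tau}(M)\|_{\op}\le\frac\pi2\E\|\Xi(M)\circ M'\|_{\op}\le\frac{\pi\kappa}2\E\|\Xi(M)\circ\Omega\|_{\op}\lesssim\kappa\big\{\E R(\Xi(M))+\sqrt{\log(2N)}\big\}.
\]
Entrywise, $\Xi(M)\le2|S_{\sigma\tau/2}(M)|/\sigma$. The Euclidean norm of any row or column of the right-hand side has mean at most $2\sqrt Ne^{-\tau^2/16}$, and is a $2\kappa$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and a union bound over the $2N$ rows and columns give
\[
\E R(\Xi(M))\lesssim\sqrt Ne^{-\tau^2/16}+\kappa\sqrt{\log(2N)},
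\]
which completes the proof.
\end{proof}

\begin{lemma}\label{lem-gram}
Let $\Phi$ have $n\ge d$ independent $\mathcal N(0,\Lambda/n)$ rows, with columns indexed by the fine coordinates and $\Lambda\preceq I$. Then $G=\Phi^\top\Phi-\Lambda$ satisfies
\[
\E\|G\|_\nu+\E\|G\|_\sharp\lesssim\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
\textbf{The norm $\|\cdot\|_\nu$.} Let $X=\max_{\nu(w)\le1}|\|\Phi w\|-\|\Lambda^{1/2}w\||$. By \eqref{eq-dev} and Lemma~\ref{lem-haar}(c), $\E X^2\lesssim d/n$. By polarisation,
\[
\|G\|_\nu\le2\max_{\nu(w)\le1}|w^\top Gw|\le2(2X+X^2),
\]
and the bound follows.

\medskip\noindent\textbf{The norm $\|\cdot\|_\sharp$.} Let $\Phi'$ be an independent copy of $\Phi$, and put $\Phi_\pm=(\Phi\pm\Phi')/\sqrt2$. The pair $(\Phi_+,\Phi_-)$ has the law of $(\Phi,\Phi')$, and $\Phi^\top\Phi-\Phi'^\top\Phi'=\Phi_+^\top\Phi_-+\Phi_-^\top\Phi_+$. By Jensen's inequality,
\[
\E\|G\|_\sharp\le2n^{-1/2}\,\E\|M\|_\sharp,\quad\mbox{where }M=\sqrt n\,\Phi^\top\Phi' .
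\]
Write $M=\sum_{i\ge1}M^{(i)}$, where $M^{(i)}$ keeps the entries for which the larger of the two levels is $i$. These entries have $\omega_\alpha\omega_\beta\ge2^{i/4}$. Taking $H=M^{(i)}-S_x(M^{(i)})$ in the definition of the norm gives, for any $x\ge0$,
\begin{equation}\label{eq-split}
\|M^{(i)}\|_\sharp\le\|S_x(M^{(i)})\|_{\op}+\sqrt d\,2^{-i/4}x .
\end{equation}

Let $\Phi'_i$ consist of the $N_i\le2^id$ columns of $\Phi'$ with level at most $i$. Let $\kappa_i=1\vee\|\Phi'_i\|_{\op}$, and let $\sigma_i$ be the maximum of $1$ and the column norms of $\Phi_i'$. Since $n\ge d$, the standard bounds for Gaussian matrices give
\[
\E\kappa_i^2\lesssim1+N_i/n\lesssim2^i\quad\mbox{and}\quad\E\sigma_i\lesssim1+\sqrt{\log(2N_i)/n}\lesssim\sqrt i .
\]
Given $\Phi'$, the principal submatrix of $M$ on the levels at most $i$ is centred Gaussian. Its covariance is the Kronecker product of a principal submatrix of $\Lambda$ with $\Phi_i'^\top\Phi_i'$. Hence $M^{(i)}$ satisfies the hypotheses of Lemma~\ref{lem-threshold} conditionally, with parameters $\sigma_i$, $\kappa_i$ and $N_i$.

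\smallskip\noindent\textbf{Case 1: $2^i\le d^{1/4}$.} Take $\tau=6\sqrt i$, so that $e^{-\tau^2/16}\le4^{-i}$, and take $x=\sigma_i\tau$ in \eqref{eq-split}. Then
\[
\E\|M^{(i)}\|_\sharp\lesssim2^{-i}\sqrt d+2^i\sqrt{\log(2d)}+i2^{-i/4}\sqrt d .
\]
The sum over these $i$ is at most a constant times $\sqrt d+d^{1/4}\sqrt{\log(2d)}\lesssim\sqrt d$.

\smallskip\noindent\textbf{Case 2: $2^i>d^{1/4}$.} Now $\log(2N_i)\lesssim i$. Take $x=\|M^{(i)}\|_\infty$, so that the first term in \eqref{eq-split} vanishes. The Gaussian maximal inequality gives $\E x\lesssim\E\sigma_i\sqrt{\log(2N_i)}\lesssim i$. Thus $\E\|M^{(i)}\|_\sharp\lesssim i2^{-i/4}\sqrt d$.

\smallskip Summing over $i$ gives $\E\|M\|_\sharp\lesssim\sqrt d$, as required.
\end{proof}

The next lemma removes the coarse coordinates.

\begin{lemma}\label{lem-reduce}
Let $n\ge d$ and $0\prec\Sigma\preceq I$. From $\Sigma$ and any $A\in\R^{n\times p}$, one can compute in polynomial time a number $b\ge0$ and symmetric matrices $G^+,G^-$ such that every $v\in\R^p$, with fine part $w$, satisfies
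\begin{equation}\label{eq-reduce}
\pm v^\top(A^\top A-\Sigma)v\le b\|v\|^2+w^\top G^\pm w .
\end{equation}
Under Model~\ref{model}, each of $b$, $\|G^\pm\|_\nu$ and $\|G^\pm\|_\sharp$ has expectation at most $C\sqrt{d/n}$.
\end{lemma}

\begin{proof}
Work in Haar coordinates, with $v=(u,w)$ and $A=(A_0,A_1)$, where the subscripts $0$ and $1$ stand for coarse and fine. Put
\begin{align*}
\Gamma&=A_0\Sigma_{00}^{-1/2},&\Phi&=A_1-A_0\Sigma_{00}^{-1}\Sigma_{01},\\
z&=\Sigma_{00}^{1/2}u+\Sigma_{00}^{-1/2}\Sigma_{01}w,&\Lambda&=\Sigma_{11}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{01}\preceq I .
\end{align*}
Then $Av=\Gamma z+\Phi w$ and $\|z\|^2+w^\top\Lambda w=v^\top\Sigma v\le\|v\|^2$. Therefore
\[
v^\top(A^\top A-\Sigma)v=z^\top(\Gamma^\top\Gamma-I)z+2\langle\Gamma z,\Phi w\rangle+w^\top(\Phi^\top\Phi-\Lambda)w .
\]
Choose $O\in\R^{n\times d}$, depending on $\Gamma$ only, with orthonormal columns whose span contains the range of $\Gamma$. Let $\Psi=\sqrt{n/d}\,O^\top\Phi$ and $\theta=\|\Gamma\|_{\op}\sqrt{d/n}$. The cross term satisfies
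\[
2|\langle\Gamma z,\Phi w\rangle|\le\theta(\|z\|^2+\|\Psi w\|^2)\le\theta\|v\|^2+\theta\,w^\top(\Psi^\top\Psi-\Lambda)w .
\]
So \eqref{eq-reduce} holds with
\[
b=\|\Gamma^\top\Gamma-I\|_{\op}+\theta\quad\mbox{and}\quad G^\pm=\pm(\Phi^\top\Phi-\Lambda)+\theta(\Psi^\top\Psi-\Lambda).
\]

Under Model~\ref{model}, $\Gamma\in\R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries, so $\E b\lesssim\sqrt{d/n}$. The matrix $\Phi$ is independent of $\Gamma$ and has independent $\mathcal N(0,\Lambda/n)$ rows. Consequently $\Psi$ is also independent of $\Gamma$, and has $d$ independent $\mathcal N(0,\Lambda/d)$ rows. Apply Lemma~\ref{lem-gram} to $\Phi$ and to $\Psi$, and use $\E\theta\lesssim\sqrt{d/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sdp}]
(i) If $d_1=p$, the expectation bound follows from $\E\|A^\top A-\Sigma\|_{\op}\lesssim\sqrt{p/n}$. Otherwise, let $d$ be the largest power of two not exceeding $d_1=m^{4/3}$, so that $\rho^2\lesssim\sqrt d$. Let $Z\in\Z(t)$ have fine principal submatrix $Y$. Applying \eqref{eq-reduce} to a spectral decomposition of $Z$ gives
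\[
\pm\langle A^\top A-\Sigma,Z\rangle\le b+\langle G^\pm,Y\rangle .
\]
Since $Y\succeq0$ and $\tr Y\le1$, Lemma~\ref{lem-haar}(b) shows that $\langle G^\pm,Y\rangle\le\|G^\pm-H\|_{\op}+\rho^2\mu(H)$ for any $H$. Hence $\langle G^\pm,Y\rangle\lesssim\|G^\pm\|_\sharp$, uniformly in $Z$. Lemma~\ref{lem-reduce} now gives the expectation bound.

If $n\ge Cd_1/l^2$, Markov's inequality shows that the medians of $\lo_\sdp$ and $\up_\sdp$ are at least $3l/4$ and at most $5/4$, respectively. Write $A=n^{-1/2}\Omega\Sigma^{1/2}$ with $\Omega$ standard Gaussian. For each $Z\in\Z(t)$, the quantity $\langle A^\top A,Z\rangle^{1/2}=\|AZ^{1/2}\|_{\mathrm F}$ is an $n^{-1/2}$-Lipschitz function of $\Omega$. The same is true of its minimum and maximum over $Z$. Gaussian concentration about the median gives the probability bound.

(ii) Let $N=2n$, which is at most $p$. Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of the kernel of $AE_N$, and put $Z=E_N\Pi E_N^\top/n$. By the Cauchy--Schwarz inequality, $\|\Pi\|_1\le N\|\Pi\|_{\mathrm F}=2n^{3/2}$. By \eqref{eq-block},
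\begin{equation}\label{eq-pseudo}
Z\succeq0,\quad\tr Z=1,\quad AZ=0\quad\mbox{and}\quad\|DZD^\top\|_1\le32n^{3/2}/p .
\end{equation}
Since $11^{3/2}>32$, the last bound is at most $m^2/p=t^2$ when $n\le m^{4/3}/11$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop-explicit} and Corollary \ref{cor-error}}

\begin{proof}[Proof of Proposition~\ref{prop-explicit}]
Let $d$ be the smallest power of two that is at least $(132m^2/\delta)^{2/3}$. If $5d\ge p$, take $A=I$. Otherwise choose a prime $q\in[\sqrt d,2\sqrt d]$. Following \citet{DeV}, let the columns of $\Phi\in\R^{q^2\times q^3}$ be the normalised indicators of the graphs of the polynomials of degree at most two over $\mathbb F_q$. Two such graphs share at most two points, so $\|\Phi^\top\Phi-I\|_\infty\le2/q$.

Order the fine coordinates by depth. Define $Av=(u,\Phi\bar w)$, where $u$ is the coarse part of $v$ and $\bar w$ consists of its first $q^3$ fine coordinates, padded with zeros if necessary. This matrix has $d+q^2\le5d$ rows. Every discarded coordinate has a depth $j$ with $2^{j+1}>q^3$. By Lemma~\ref{lem-haar}(a), the diagonal entries of $Z\in\Z(t)$ at depth $j$ sum to at most $m^22^{-j}$. Together with Lemma~\ref{lem-haar}(b), this gives
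\[
|\langle A^\top A-I,Z\rangle|\le2\rho^2/q+4m^2/q^3\le132m^2d^{-3/2}\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-error}]
The constructions \eqref{eq-null} and \eqref{eq-pseudo} need only $2n\le p$. After rescaling, they give $\mathcal E(A)\ge p/\{8(n+1)^2\}$ and $\mathcal E_\sdp(A)\ge p/(32n^{3/2})$.

If $\lo(A)>0$, then every non-zero null vector has $\|Dv\|_1>t\|v\|$, so $\mathcal E(A)\le t^{-2}=p/m^2$. In the same way, $\lo_\sdp(A)>0$ implies $\mathcal E_\sdp(A)\le p/m^2$. For a small enough $c$, apply Proposition~\ref{prop-valid}(i) with $m=x^2=cn$, and Theorem~\ref{thm-sdp}(i) with $m=(cn)^{3/4}$.
\end{proof}

\section{PROOFS OF THE RESULTS IN SECTION \ref{sec-three}}

\subsection{Proof of Theorem \ref{thm-alg}}

Let $H$ be a symmetric matrix indexed by the fine coordinates, and let $e_\alpha$ be the coordinate vectors. A \emph{seed} is a vector of the form
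\[
z=\frac\rho r\sum_{k=1}^r\xi_k,\quad\mbox{where each }\xi_k\mbox{ is }0\mbox{ or }\pm e_\alpha/\omega_\alpha\mbox{ for some }\alpha .
\]
There are at most $(2p+1)^r$ seeds. For $h\ge0$, a seed $z$ selects the set
\[
T_h(z)=\{\alpha:\ |(Hz)_\alpha|>h\,\omega_\alpha\,\nu(z)\}.
\]
Write $\omega(T)=\sum_{\alpha\in T}\omega_\alpha^2$. Let $h_*$ be the smallest $h\ge0$ such that $\omega(T_h(z))\le d$ for all seeds, and abbreviate $T(z)=T_{h_*}(z)$. Let $\gamma$ be the largest operator norm of the submatrices $H_{T(z),T(z')}$ over pairs of seeds, with empty submatrices counting as zero. The number $h_*$ is found by sorting, so $h_*$ and $\gamma$ can be computed in time $(2p+1)^{2r}\,\mathrm{poly}(p)$.

\begin{lemma}\label{lem-list}
(a) Let $B=\{w:\|w\|\le1,\ \|w\|_\omega\le\rho\}$. For all $u,v\in B$,
\[
|u^\top Hv|\le\gamma+2\Delta,\quad\mbox{where}\quad\Delta=h_*\rho\Big(1+\frac{\rho}{\sqrt r}+\frac\rho{\sqrt d}\Big)+\frac{\mu(H)\rho^2}{\sqrt r}.
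\]
(b) We have $h_*\le2\|H\|_\nu/\sqrt d$ and $\gamma\le4\|H\|_\nu$.
\end{lemma}

\begin{proof}
(a) We draw a seed by Maurey's empirical method. Independently for each $k$, let $\xi_k=\mathrm{sign}(v_\alpha)e_\alpha/\omega_\alpha$ with probability $\omega_\alpha|v_\alpha|/\rho$, and let $\xi_k=0$ with the remaining probability. The resulting seed has $\E z=v$ and $\|z\|_\omega\le\rho$. Since $\|\xi_k\|\le1$, it also has $\E\|z-v\|^2\le\rho^2/r$. Hence
\[
\E\nu(z)\le1+\rho/\sqrt r+\rho/\sqrt d .
\]
For each $\alpha$, we have $|(H\xi_k)_\alpha|\le\mu(H)\omega_\alpha$, so a variance bound gives
\[
\E|(Hz-Hv)_\alpha|\le\mu(H)\omega_\alpha\rho/\sqrt r .
\]
If $\alpha\notin T(z)$, then $|(Hv)_\alpha|\le h_*\omega_\alpha\nu(z)+|(Hz-Hv)_\alpha|$. It follows that
\[
\E\sum_{\alpha\notin T(z)}|u_\alpha|\,|(Hv)_\alpha|\le\|u\|_\omega\big\{h_*\E\nu(z)+\mu(H)\rho/\sqrt r\big\}\le\Delta .
\]
Let $u_T$ denote $u$ with the coordinates outside $T$ set to zero. We have shown that some seed selects a set $T$ with $|u^\top Hv-u_T^\top Hv|\le\Delta$.

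Fix this $T$. Since $u_T\in B$ and $H$ is symmetric, the same argument applies with $v$ in the role of $u$ and $u_T$ in the role of $v$. It gives a selected set $T'$ with $|u_T^\top Hv-u_T^\top Hv_{T'}|\le\Delta$. Finally, $|u_T^\top Hv_{T'}|\le\gamma$.

(b) We may assume that $H\ne0$. Let $h=2\|H\|_\nu/\sqrt d$, and suppose that $T=T_h(z)$ is non-empty. The vector $u=\sum_{\alpha\in T}\mathrm{sign}\{(Hz)_\alpha\}\omega_\alpha e_\alpha$ has $\|u\|^2=\|u\|_\omega=\omega(T)$. Therefore
\[
h\,\nu(z)\,\omega(T)<u^\top Hz\le\|H\|_\nu\,\nu(z)\big\{\sqrt{\omega(T)}+\omega(T)/\sqrt d\big\}.
\]
This rearranges to $\omega(T)<d$, so $h_*\le h$.

If $u$ is supported on a set with $\omega(T)\le d$, then the Cauchy--Schwarz inequality gives $\nu(u)\le2\|u\|$. Hence $\gamma\le4\|H\|_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-alg}]
If $d_r=p$, return $\|A^\top A-\Sigma\|_{\op}$. Otherwise, let $d$ be the largest power of two not exceeding $d_r=(m^4/r)^{1/3}$. Then $m\le2d$ and $m^2\le\sqrt r\,(2d)^{3/2}$, so
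\begin{equation}\label{eq-rho}
\rho\lesssim\sqrt d\quad\mbox{and}\quad\rho^2\lesssim\sqrt{rd}.
\end{equation}
The algorithm has four steps.
\begin{enumerate}
\item Compute $b$ and $G^\pm$ as in Lemma~\ref{lem-reduce}.
\item Find symmetric matrices $H^\pm$ with $\|G^\pm-H^\pm\|_{\op}+\sqrt d\,\mu(H^\pm)\le2\|G^\pm\|_\sharp$.
\item Compute the numbers $\gamma^\pm$ and $\Delta^\pm$ of Lemma~\ref{lem-list} for $H^\pm$.
\item Return $\hat\delta(A)=b+\max_\pm\{\|G^\pm-H^\pm\|_{\op}+\gamma^\pm+2\Delta^\pm\}$.
\end{enumerate}
The running time is as claimed. By Lemma~\ref{lem-haar}(b), the fine part of every $v\in\X(t)$ lies in $B$. So \eqref{eq-reduce} and Lemma~\ref{lem-list}(a) show that $\hat\delta(A)$ is a valid bound for every $A$.

By \eqref{eq-rho}, we have $\Delta\lesssim\sqrt d\,\{h_*+\mu(H)\}$ for each of the two matrices. Also $\|H\|_\nu\le\|G\|_\nu+\|G-H\|_{\op}$, because $\nu(w)\ge\|w\|$. Lemma~\ref{lem-list}(b) and Step~2 therefore give
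\[
\hat\delta(A)\lesssim b+\sum_\pm\big(\|G^\pm\|_\nu+\|G^\pm\|_\sharp\big).
\]
Take expectations and apply Lemma~\ref{lem-reduce}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-low}}

\begin{proof}
\textbf{The law $P$.} Let $L=\lfloor\sqrt{d_r/(4r)}\rfloor\ge1$, $k=rL$ and $N=kL$. Then
\[
d_r/16\le N\le d_r/4\le p\quad\mbox{and}\quad8kN\le\sqrt r\,d_r^{3/2}\le m^2 .
\]
Split $\{1,\ldots,N\}$ into $k$ groups of size $L$. Independently in each group, choose one coordinate uniformly and give it the value $\pm k^{-1/2}$ with a uniform sign. Set all other coordinates to zero. This defines a unit vector $u$ with $\|u\|_1=\sqrt k$. By \eqref{eq-block}, $v=E_Nu$ lies in $\X(t)$.

Given $v$, let $A$ have rows $n^{-1/2}a_i^\top$, where the $a_i$ are independent $\mathcal N(0,I-vv^\top)$ vectors. Call this law $P_v$, and let $P$ be its average over $v$. Since $Av=0$, we have $\lo(A)=0$ almost surely.

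\medskip\noindent\textbf{Hermite expansion.} Let $\psi_j$ be the orthonormal Hermite polynomials. We use three standard facts: $\psi_j(0)=0$ for odd $j$; $\sum_j\psi_{2j}(0)^2x^j=(1-x)^{-1/2}$ for $|x|<1$; and, for unit vectors $v,v'$,
\[
\E\,\psi_i(\langle g,v\rangle)\psi_j(\langle g,v'\rangle)=\mathbf 1\{i=j\}\langle v,v'\rangle^j .
\]
Expand $f$ in products of Hermite polynomials, using an orthonormal basis of $\R^p$ whose first element is $v$. Under $P_v$, the first coordinate of each $a_i$ is zero and the others are independent standard Gaussians. Hence $\E_{P_v}f=\E_Q(fF_v)$ for every $f$ of degree at most $2r$, where
\[
F_v=\sum_{j_1+\cdots+j_n\le r}\ \prod_{i=1}^n\psi_{2j_i}(0)\,\psi_{2j_i}(\langle a_i,v\rangle).
\]
Let $F$ be the average of $F_v$ over $v$. Then $\E_QF=1$, so $\E_Pf-\E_Qf=\mathrm{Cov}_Q(f,F)$. By the Cauchy--Schwarz inequality, it suffices to bound $\mathrm{Var}_Q(F)$. Let $v'$ be an independent copy of $v$. The three facts give
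\begin{equation}\label{eq-var}
\mathrm{Var}_Q(F)=\sum_{j=1}^rc_j\,\E\langle v,v'\rangle^{2j},
\end{equation}
where $c_j$ is the coefficient of $x^j$ in $(1-x)^{-n/2}$. For $j\le r$, we have $c_j\le(n+r)^j/j!\le\{e(n+r)/j\}^j$.

\medskip\noindent\textbf{Moments of the overlap.} The variable $X=k\langle v,v'\rangle$ is a sum of $k$ independent terms. Each term takes the values $1$ and $-1$ with probability $1/(2L)$ apiece, and is otherwise zero. For $0\le x\le1$,
\[
\E\cosh(xX)=\Big(1+\frac{\cosh x-1}{L}\Big)^k\le e^{rx^2}.
\]
For $1\le j\le r$, the choice $x^2=j/r$ gives $\E X^{2j}\le(2j)!\,(r/j)^je^j\le(4ejr)^j$. Since $r/k^2=1/N$, we obtain $\E\langle v,v'\rangle^{2j}\le(4ej/N)^j$.

The $j$th term of \eqref{eq-var} is thus at most $q^j$, where
\[
q=4e^2(n+r)/N\le500(n+r)/d_r\le1/2 .
\]
Therefore $\mathrm{Var}_Q(F)\le2q\le1000(n+r)/d_r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-clique}}

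\begin{proof}
Suppose that such an algorithm exists. Let $\zeta=\eta/7$, and put
\[
N=\lceil n^{1+6\zeta}\rceil,\quad k_1=\lceil n^{1/2-\zeta}\rceil\quad\mbox{and}\quad k_2=\lceil n^{1/2+2\zeta}\rceil .
\]
These parameters satisfy the hypotheses of Conjecture~\ref{conj}. Since $p\ge n^{1+\eta}$ and $m^2\ge d_1^{3/2}\ge n^{3/2+3\eta/2}$, we have $N\le p$ and $8k_2N\le m^2$ for all large $n$.

Given an $n\times N$ sign matrix $(s_{ij})$, let $B_{ij}=n^{-1/2}s_{ij}|g_{ij}|$, where the $g_{ij}$ are independent standard Gaussians. With an independent standard Gaussian design $A'\in\R^{n\times p}$, put
\[
A=BE_N^\top+A'(I-E_NE_N^\top).
\]
Run the algorithm on $A$, and declare that a submatrix is planted if the output exceeds $n^{\eta/8}$.

If the signs are uniform, then $A$ has law $Q$, and the test errs with probability at most $1/3$. Suppose instead that $J_1\times J_2$ is planted. Let $u$ be the normalised indicator of $J_2$, and let $v=E_Nu$. By \eqref{eq-block}, $v\in\X(t)$. By the Cauchy--Schwarz inequality over the rows in $J_1$,
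\[
\up(A)\ge\|Av\|^2=\|Bu\|^2\ge\frac1{nk_1k_2}\Big(\sum_{i\in J_1,\,j\in J_2}|g_{ij}|\Big)^2 .
\]
Since $(\E|g_{ij}|)^2=2/\pi>1/2$, the right-hand side is at least $k_1k_2/(2n)\ge n^{\eta/7}/2$ with probability tending to one. This exceeds $n^{\eta/8}$ for large $n$. The two error probabilities therefore sum to at most $1/3+o(1)$, which contradicts Conjecture~\ref{conj}.
\end{proof}

\end{document}
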